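# Joint convexlikeness of d+1 functions and minimax theorems with a d-dimensional concave variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a set and $Y$ a bounded convex set of dimension $d$. Let $a(y,x)$ be concave in $y$ and, for each $y$, bounded below in $x$. We prove that the minimax equality holds whenever any $d+1$ of the functions $a(y,\cdot)$ are jointly convexlike, up to an arbitrarily small error. No differentiability is assumed, and the number $d+1$ is optimal for every such $Y$ with $d\ge1$. We deduce two results for sets $Y$ of arbitrary dimension, one of which contains the minimax theorem of Bednarczuk and Syga for $\Phi$-convex functions. Applications concern $\Phi$-conjugates of pointwise suprema and unions of convex sets.

**Keywords:** minimax theorems, joint convexlikeness, $\Phi$-convexity, intersection property, Helly-type theorems, $\Phi$-conjugation

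## 1. Introduction

Given nonempty sets $X$, $Y$ and a function $a:Y\times X\to\mathbb R$, put
$$m(y):=\inf_{x\in X}a(y,x),\qquad a_*:=\sup_{y\in Y}m(y),\qquad a^*:=\inf_{x\in X}\sup_{y\in Y}a(y,x).$$
One always has $a_*\le a^*$, and a minimax theorem is a criterion for equality. For a survey see Simons (1995).

When $X$ has no linear structure, the classical criterion is due to Fan (1953). A family of functions on $X$ is *convexlike* if for all $x_1,x_2\in X$ and $t\in[0,1]$ there is $x_0\in X$ such that $f(x_0)\le tf(x_1)+(1-t)f(x_2)$ for every member $f$. Fan assumes this of the family $\{a(y,\cdot):y\in Y\}$. Weaker versions of the assumption were studied by König (1968), Jeyakumar (1986), Frenk and Kassay (2002), Stefanescu (2004, 2007), Ruiz Galán (2014) and Bachir (2024). They still concern the whole family, or all of its finite subfamilies. Theorems with assumptions on one function $a(y,\cdot)$ at a time rest on topological properties, such as connected level sets or unique minimizers (Ricceri, 1993, 2017).

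Bednarczuk and Syga (2014) proposed to impose convexlikeness on *pairs* of functions. They worked in the following setting (see Rubinov, 2000).

**Definition 1** *Let $\Phi$ be a class of real functions on $X$, closed under addition of constants. The* support *of $f:X\to\mathbb R$ is $\operatorname{supp}(f):=\{\varphi\in\Phi:\varphi\le f\}$. The function $f$ is* $\Phi$-convex *if it is the pointwise supremum of its support.*

Write $Z_\alpha(f):=\{x\in X:f(x)<\alpha\}$. In Theorem 1 of Bednarczuk and Syga (2014), $Y$ is compact and convex, each $a(\cdot,x)$ is concave and upper semicontinuous, and each $a(y,\cdot)$ is $\Phi$-convex. The key assumption is the $\Phi$-intersection property. For all $y_1,y_2\in Y$ and $\alpha<a^*$ it asks for $\varphi_j\in\operatorname{supp}(a(y_j,\cdot))$ which satisfy
$$Z_\alpha(\varphi_1)\cap Z_\alpha(\varphi_2)=\emptyset\tag{1}$$
and a further inequality. Given (1), that inequality follows from joint convexlikeness of $\varphi_1,\varphi_2$.

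Condition (1) is strong: for $y_1=y_2=y$ it gives $a(y,\cdot)\ge\max\{\varphi_1,\varphi_2\}\ge\alpha$. Syga (2016) later obtained a necessary and sufficient condition, which requires an intersection property for just one pair at each level $\alpha<a^*$. That property is equivalent to $t\varphi_1+(1-t)\varphi_2\ge\alpha$ for some $t\in[0,1]$ (see Bednarczuk and Syga, 2024, Lemma 2.5 and Theorem 2.6). So it too directly supplies a point $y$ with $m(y)\ge\alpha$.

This leaves the question of whether joint convexlikeness of a fixed number of the functions $a(y,\cdot)$ yields $a_*=a^*$ with no assumption like (1). Our main result, Theorem 1, answers it when $Y$ is a bounded convex set of dimension $d$, the functions $a(\cdot,x)$ are concave, and $m$ is finite on the relative interior of $Y$. *It is then enough to test $d+1$ functions at a time, and only for nearby points $y$.* Testing $d$ functions is not enough. In particular, pairs suffice in this setting exactly when $d\le1$.

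If $Y$ is a simplex and $a(\cdot,x)$ is affine, the $d+1$ functions at the vertices generate the whole family, and their convexlikeness gives Fan's condition. For concave $a(\cdot,x)$ the family may span an infinite-dimensional space, and we know of no earlier result of this kind. The main difficulty is nonsmoothness. A concave function can have a narrow rising ridge which passes between finitely many test points (Example 5). We overcome this by choosing the test points generically, so that the values at these points also determine the supporting affine functions.

Section 2 introduces our convexlikeness condition and relates it to the intersection property. Section 3 contains the genericity lemma. In Section 4 we prove Theorem 1 and two consequences for $Y$ of arbitrary dimension. Section 5 is devoted to examples, including the optimality of $d+1$, and Section 6 to applications.

## 2. Joint subconvexlikeness

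We use midpoints only, as in König (1968), and allow an error, as in Jeyakumar (1986).

**Definition 2** *Functions $f_1,\dots,f_k:X\to\mathbb R$ are* jointly subconvexlike *if for all $x_1,x_2\in X$ and $\varepsilon>0$ there is $x_0\in X$ such that*
$$f_j(x_0)\le\tfrac12f_j(x_1)+\tfrac12f_j(x_2)+\varepsilon,\qquad j=1,\dots,k.$$

Every finite subfamily of a convexlike family has this property. So does a pair $f_1,f_2$ such that, for all constants $c_1,c_2$, the functions $f_1-c_1$ and $f_2-c_2$ are jointly convexlike in the sense of Bednarczuk and Syga (2014, Definition 3). To see this, take $c_j=\frac12f_j(x_1)+\frac12f_j(x_2)$.

The next proposition is a standard separation argument.

**Proposition 1** *For $f_1,\dots,f_k:X\to\mathbb R$ the following are equivalent:*

(a) *$f_1,\dots,f_k$ are jointly subconvexlike;*

(b) *the closure $S$ of $S_0:=\{s\in\mathbb R^k:\ \exists x\in X\ \forall j\ \ f_j(x)\le s_j\}$ is convex;*

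(c) *whenever $\alpha_1,\dots,\alpha_k\in\mathbb R$ and $\bigcap_jZ_{\alpha_j}(f_j)=\emptyset$, there are $\lambda_j\ge0$ with sum $1$ such that $\sum_j\lambda_j(f_j-\alpha_j)\ge0$ on $X$.*

**Proof** Under (a), the midpoint of two points of $S_0$ lies in $S$. Hence the closed set $S$ is midpoint convex, which gives (b).

Assume (b) and let $\bigcap_jZ_{\alpha_j}(f_j)=\emptyset$. The open convex set $\{s:s_j<\alpha_j\ \forall j\}$ misses $S_0$, and therefore misses $S$. A separating functional has nonnegative coefficients, and normalizing them gives (c).

Assume (c) and put $\alpha_j:=\frac12f_j(x_1)+\frac12f_j(x_2)+\varepsilon$. If the sets $Z_{\alpha_j}(f_j)$ had no common point, averaging the inequality in (c) over $x_1$ and $x_2$ would give $-\varepsilon\ge0$. This proves (a). □

For $k=2$ and $\alpha_1=\alpha_2$, the conclusion of (c) is the intersection property of Syga (2016). Thus joint subconvexlikeness is a conditional intersection property. Unlike (1), it does not require any level sets to be disjoint.

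## 3. Rigid minimizers

Let $d\ge1$ and let $\mathbb A$ be the space of affine functions on $\mathbb R^d$. We identify $\ell\in\mathbb A$ with $(\nabla\ell,\ell(0))\in\mathbb R^{d+1}$, so that $\mathbb A^n$ is a Euclidean space.

Let $Q\subset\mathbb A^n$ be nonempty, compact and convex. For $\mathbf y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$ and $\lambda\in[0,\infty)^n$, denote by $M_Q(\mathbf y,\lambda)$ the set of those $\ell=(\ell_1,\dots,\ell_n)\in Q$ which minimize $\sum_i\lambda_i\ell_i(y_i)$ over $Q$.

**Definition 3** *An element $\ell\in Q$ is* rigid at $\mathbf y$ *if the only $\ell'\in Q$ satisfying $\ell'_i(y_i)\le\ell_i(y_i)$ for all $i$ is $\ell'=\ell$.*

The following lemma is in the spirit of the results of Ewald, Larman and Rogers (1970) on segments in the boundary of a convex body, and of generic uniqueness in convex optimization (see Drusvyatskiy and Lewis, 2011). Its proof uses the parametrization of Minty (1962) and the following Lipschitz version of Sard's theorem.

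(S) *Let $U\subset\mathbb R^p$ be open, $p\le q$, and let $F:U\to\mathbb R^q$ be locally Lipschitz. Let $\Sigma$ be the set of points where $F$ is not differentiable or its derivative is not surjective. Then $F(\Sigma)$ is Lebesgue null.*

For $p<q$ the whole set $F(U)$ is null. For $p=q$, (S) follows from Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3).

**Lemma 1** *Let $1\le n\le d+1$, let $Q\subset\mathbb A^n$ be nonempty, compact and convex, and let $g:\mathbb R^n\to\mathbb R^d$ be Lipschitz. There is a null set $N\subset(\mathbb R^d)^n\times\mathbb R^d$ with the following property. If $(\mathbf y,z)\notin N$, the numbers $\lambda_i>0$ have sum $1$, $\ell\in M_Q(\mathbf y,\lambda)$ and*
$$\sum_i\lambda_i\nabla\ell_i-g(\lambda)=z,\tag{2}$$
*then $\ell$ is rigid at $\mathbf y$.*

**Proof** Let $P=(P_1,\dots,P_n):\mathbb A^n\to Q$ be the nearest point projection and put $W(u):=P(u)-u$. The maps $P$ and $W$ are Lipschitz with constants $1$ and $2$, respectively, and
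$$\langle W(u),\ell'-P(u)\rangle\ge0\qquad\text{for }u\in\mathbb A^n,\ \ell'\in Q.\tag{3}$$
Let $\mu_i(u)$ be the last coordinate of the block $W_i(u)\in\mathbb R^{d+1}$, and let $U$ be the open set on which all $\mu_i$ are positive. For $u\in U$ define $v_i(u)\in\mathbb R^d$ by $W_i(u)=\mu_i(u)(v_i(u),1)$. Then
$$\langle W(u),h\rangle=\sum_i\mu_i(u)\,h_i(v_i(u))\qquad\text{for }h\in\mathbb A^n.\tag{4}$$
With $v=(v_i)$, $\mu=(\mu_i)$ and $s=\sum_i\mu_i$, define
$$F(u):=\Big(v(u),\ \ \sum_i\frac{\mu_i(u)}{s(u)}\nabla\big(P_i(u)\big)-g\Big(\frac{\mu(u)}{s(u)}\Big),\ \ s(u)\Big),\qquad u\in U.$$
Here $\nabla(P_i(u))$ is the gradient of the affine function $P_i(u)$.

The map $F$ is locally Lipschitz. Its domain lies in a space of dimension $n(d+1)$, and its target has dimension $nd+d+1\ge n(d+1)$. By (S) and Fubini's theorem there is $s_0>0$ for which
$$N:=\{(\mathbf y,z):(\mathbf y,z,s_0)\in F(\Sigma)\}$$
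is null.

Let $\mathbf y,z,\lambda,\ell$ be as in the statement. Put $W_0:=(s_0\lambda_i(y_i,1))_{i}$ and $u_0:=\ell-W_0$. Since $\ell$ minimizes $\langle W_0,\cdot\rangle$ over $Q$, we have $P(u_0)=\ell$ and $W(u_0)=W_0$. Hence $u_0\in U$ and, by (2), $F(u_0)=(\mathbf y,z,s_0)$. Therefore $u_0\notin\Sigma$. In particular, $v$ is differentiable at $u_0$ and $Dv(u_0)$ is surjective.

Suppose that $\ell'\in Q$ and $\ell_i'(y_i)\le\ell_i(y_i)$ for all $i$. Put $h:=\ell'-\ell$. As $\ell$ is a minimizer and all $\lambda_i$ are positive, $h_i(y_i)=0$ for every $i$. Using (4), then (3) at $u$, and then (3) at $u_0$, we obtain for $u\in U$
$$\begin{aligned}\sum_i\mu_i(u)\langle\nabla h_i,v_i(u)-y_i\rangle&=\langle W(u),\ell'-\ell\rangle\ \ge\ \langle W(u),P(u)-\ell\rangle\\&\ge\langle W(u)-W_0,P(u)-\ell\rangle\ \ge\ -2|u-u_0|^2.\end{aligned}$$
Choose $e$ with $Dv(u_0)e=(-\nabla h_1,\dots,-\nabla h_n)$. Substitute $u=u_0+\tau e$, divide by $\tau>0$ and let $\tau\to0$. The result is
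$$-s_0\sum_i\lambda_i|\nabla h_i|^2\ge0.$$
Thus each $h_i$ is constant, and $h_i(y_i)=0$ gives $h=0$. □

## 4. Main results

The dimension of a convex set is that of its affine hull. For a finite-dimensional convex set $Y$, boundedness, neighbourhoods and the relative interior $\operatorname{ri}Y$ refer to the usual topology of this hull. We write $B$ for the closed unit ball of $\mathbb R^d$.

For $Y\subset\mathbb R^d$, we say that $\ell\in\mathbb A$ *supports* $a(\cdot,x)$ at $y$ if $\ell\ge a(\cdot,x)$ on $Y$ and $\ell(y)=a(y,x)$. A concave function has a supporting function at each interior point of its domain. We first show that the relevant supporting functions stay in a compact set.

**Lemma 2** *Let $Y\subset\mathbb R^d$ be bounded and convex, let each $a(\cdot,x)$ be concave, and let $m$ be finite on $\operatorname{int}Y$. Let $K\subset\operatorname{int}Y$ be nonempty and compact, and put*
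$$X_0:=\{x\in X:a(y,x)\le1\text{ for some }y\in K\}.$$
*There is a closed ball $E\subset\mathbb A$ containing every function which supports some $a(\cdot,x)$, $x\in X_0$, at some point of $K$.*

**Proof** Choose $r>0$ with $K+rB\subset\operatorname{int}Y$. The function $m$ is concave and finite on $\operatorname{int}Y$, hence continuous there. So $m\ge-M$ on $K+rB$ for some $M\ge0$. If $\ell$ supports $a(\cdot,x)$ at $y\in K$, then $\ell\ge-M$ on $y+rB$, whence
$$r|\nabla\ell|\le a(y,x)+M.\tag{5}$$
Let $x\in X_0$. Applying (5) at a point of $K$ where $a(\cdot,x)\le1$, we find that
$$a(\cdot,x)\le M_1:=1+r^{-1}(1+M)\operatorname{diam}Y\quad\text{on }Y.$$
Consequently, every $\ell$ supporting $a(\cdot,x)$ at a point $y\in K$ satisfies $-M\le\ell(y)\le M_1$ and $|\nabla\ell|\le(M_1+M)/r$. These functions form a bounded set. □

**Theorem 1** *Let $X$ be a nonempty set, let $Y$ be a nonempty bounded convex set of finite dimension $d$, and let $a:Y\times X\to\mathbb R$. Suppose that*

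(i) *for every $y\in\operatorname{ri}Y$ the function $a(y,\cdot)$ is bounded below;*

(ii) *every point of $\operatorname{ri}Y$ has a neighbourhood $V\subset Y$ such that $a(y_0,\cdot),\dots,a(y_d,\cdot)$ are jointly subconvexlike for all $y_0,\dots,y_d\in V$;*

(iii) *for every $x\in X$ the function $a(\cdot,x)$ is concave.*

*Then $a_*=a^*$.*

**Proof** The case $d=0$ is trivial, so assume $d\ge1$, $Y\subset\mathbb R^d$ and $0\in\operatorname{int}Y$. We have $a_*\ge m(0)>-\infty$. Also $a_*<\infty$, since each $a(\cdot,x)$ has an affine majorant and $Y$ is bounded. After subtracting a constant we may assume $a_*=0$. We have to show that $a^*\le0$.

Fix $\eta\in(0,1)$. The set $C:=(1-\eta)\operatorname{cl}Y$ is compact, convex and contained in $\operatorname{int}Y$. Let $\pi$ be the nearest point projection onto $C$. Choose $\rho>0$ such that
$$K:=C+2\rho B\subset\operatorname{int}Y,$$
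and put $K_1:=C+\rho B$. Take $X_0$ and $E$ from Lemma 2. The set $X_0$ is nonempty because $m\le0$. Put
$$L:=\max_{\ell\in E}|\nabla\ell|,\qquad\kappa:=(L+1)/\rho .$$
By (ii) and the Lebesgue number lemma, every sufficiently small $\delta>0$ has the following property: for any set of at most $d+1$ points of $K$ with diameter at most $4\delta$, the corresponding functions $a(y,\cdot)$ are jointly subconvexlike. Fix such a $\delta\le\min\{1,\rho/2\}$. The rest of the proof has four steps.

*Step 1. Choice of test points.* Take a locally finite triangulation of $\mathbb R^d$ with simplices of diameter at most $\delta$. Let $e_i$, $i\in I$, be the finitely many vertices of the simplices meeting $K_1$. The barycentric coordinates $\lambda_i:K_1\to[0,1]$ are continuous and satisfy
$$\sum_i\lambda_i(y)=1,\qquad\sum_i\lambda_i(y)e_i=y.$$
At most $d+1$ of the numbers $\lambda_i(y)$ are positive, and $\lambda_i(y)>0$ implies $|e_i-y|\le\delta$.

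For $x\in X_0$ let $A_x:=\{\ell\in E:\ell\ge a(\cdot,x)\text{ on }Y\}$. This set is nonempty by Lemma 2. For nonempty $J\subset I$ define
$$Q_J:=\operatorname{cl}\operatorname{conv}\bigcup_{x\in X_0}(A_x)^J\subset\mathbb A^J.$$
These sets are compact and convex, and the coordinate projection maps $Q_I$ onto $Q_J$. Define also the Lipschitz maps
$$g_J(\lambda):=\kappa\Big(\sum_{i\in J}\lambda_ie_i-\pi\Big(\sum_{i\in J}\lambda_ie_i\Big)\Big),\qquad\lambda\in\mathbb R^J.$$
For $|J|\le d+1$, let $N_J$ be the null set given by Lemma 1 for $Q_J$ and $g_J$. There are finitely many such $J$. We can therefore choose $\mathbf y=(y_i)_{i\in I}$ and $z\in\mathbb R^d$ with
$$|y_i-e_i|<\delta,\qquad|z|<\delta,\qquad((y_i)_{i\in J},z)\notin N_J\quad\text{whenever }1\le|J|\le d+1.$$
All $y_i$ belong to $K$. The triangulation itself is left unchanged.

*Step 2. A rigid minimizer.* For $y\in K_1$ put
$$\Gamma(y):=\Big\{\pi(y)+\frac1\kappa\Big(\sum_{i\in I}\lambda_i(y)\nabla\ell_i-z\Big):\ \ell\in M_{Q_I}(\mathbf y,\lambda(y))\Big\}.$$
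The sets $\Gamma(y)$ are nonempty, compact and convex. They lie in $K_1$ by the choice of $\kappa$. The graph of $\Gamma$ is closed, because $Q_I$ is compact and $\pi$ and $\lambda(\cdot)$ are continuous. By the fixed point theorem of Kakutani (1941) there is $\bar y\in\Gamma(\bar y)$.

Let $\ell$ be a corresponding minimizer, and write
$$\lambda_i:=\lambda_i(\bar y),\qquad J:=\{i:\lambda_i>0\},\qquad\bar\ell:=\sum_{i\in J}\lambda_i\ell_i.$$
Then $|J|\le d+1$, $|y_i-\bar y|\le2\delta$ for $i\in J$, and
$$\nabla\bar\ell-z=\kappa(\bar y-\pi(\bar y))=g_J\big((\lambda_i)_{i\in J}\big).\tag{6}$$
Since $Q_I$ projects onto $Q_J$, the tuple $(\ell_i)_{i\in J}$ minimizes $\sum_{i\in J}\lambda_i\ell_i'(y_i)$ over $\ell'\in Q_J$. By (6) and Lemma 1, this tuple is rigid in $Q_J$ at $(y_i)_{i\in J}$.

*Step 3. Return to $X$.* We prove that
$$\sum_{i\in J}\lambda_i\ell_i(y_i)\le0\qquad\text{and}\qquad a^*\le\sup_Y\bar\ell.\tag{7}$$
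Put $\hat y:=\sum_{i\in J}\lambda_iy_i\in K$. For $x\in X_0$, functions supporting $a(\cdot,x)$ at the points $y_i$, $i\in J$, form an element of $Q_J$. By minimality and concavity,
$$\sum_{i\in J}\lambda_i\ell_i(y_i)\le\sum_{i\in J}\lambda_ia(y_i,x)\le a(\hat y,x).$$
We have $m(\hat y)\le0$, and $X_0$ contains every $x$ with $a(\hat y,x)\le1$. So the infimum of the right-hand side over $X_0$ equals $m(\hat y)$. This gives the first inequality in (7).

By the choice of $\delta$, the functions $a(y_i,\cdot)$, $i\in J$, are jointly subconvexlike. Let $S\subset\mathbb R^J$ be the closed convex set associated with them in Proposition 1(b). It contains $(\ell'_i(y_i))_{i\in J}$ for all $\ell'\in(A_x)^J$ and $x\in X_0$, and hence for all $\ell'\in Q_J$. In particular, for $k=1,2,\dots$ there are $x_k\in X$ with
$$a(y_i,x_k)\le\ell_i(y_i)+1/k,\qquad i\in J.\tag{8}$$
By the first inequality in (7), $\ell_i(y_i)\le0$ for some $i\in J$. Thus $x_k\in X_0$.

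Let $\ell_i^k$ support $a(\cdot,x_k)$ at $y_i$. Then $(\ell^k_i)_{i\in J}\in Q_J$. By (8), every cluster point $\ell'$ of this sequence satisfies $\ell'_i(y_i)\le\ell_i(y_i)$ for $i\in J$. Rigidity and compactness now imply that $\ell_i^k\to\ell_i$ for all $i\in J$. Since $Y$ is bounded, this convergence is uniform on $Y$, and so
$$a^*\le\sup_Ya(\cdot,x_k)\le\sup_Y\sum_{i\in J}\lambda_i\ell_i^k\ \longrightarrow\ \sup_Y\bar\ell.$$
This completes the proof of (7).

*Step 4. Estimate of $\bar\ell$.* The first inequality in (7) gives $\bar\ell(\bar y)\le2L\delta$. For $w\in C$ we have
$$\langle\bar y-\pi(\bar y),w-\bar y\rangle=\langle\bar y-\pi(\bar y),w-\pi(\bar y)\rangle-|\bar y-\pi(\bar y)|^2\le0.$$
Together with (6), this yields
$$\bar\ell(w)\le2L\delta+\langle z,w-\bar y\rangle\le(2L+\operatorname{diam}Y)\,\delta.$$
Every member of every $A_x$ takes a value at least $m(0)$ at $0$, so $\bar\ell(0)\ge m(0)$. For $y\in Y$ we have $(1-\eta)y\in C$ and $(1-\eta)\bar\ell(y)=\bar\ell((1-\eta)y)-\eta\bar\ell(0)$. By (7),
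$$(1-\eta)\,a^*\le(2L+\operatorname{diam}Y)\,\delta-\eta\,m(0).$$
The constant $L$ does not depend on $\delta$. Letting first $\delta\to0$ and then $\eta\to0$, we obtain $a^*\le0$. □

When $X$ is compact, $Y$ may be unbounded.

**Corollary 1** *Let $X$ be a nonempty compact space and $Y$ a nonempty convex set of finite dimension $d$. Let each $a(y,\cdot)$ be lower semicontinuous, and let* (ii) *and* (iii) *of Theorem 1 hold. Then $a_*=a^*$, and the infimum defining $a^*$ is attained.*

**Proof** We may assume $a_*<\infty$, $Y\subset\mathbb R^d$ and $0\in\operatorname{int}Y$. Condition (i) holds by compactness. Theorem 1, applied to $Y_n:=Y\cap nB$, shows that the lower semicontinuous function $\sup_{y\in Y_n}a(y,\cdot)$ has minimum at most $a_*$. The sets $\{x:\sup_{Y_n}a(\cdot,x)\le a_*\}$ are thus nonempty, closed and decreasing. A common point $x$ satisfies $\sup_Ya(\cdot,x)\le a_*$. □

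We turn to sets $Y$ of arbitrary dimension. As in the theory of $\Phi$-convexity, the assumptions may be placed on minorants of $a$, for instance on functions $b(y,\cdot)\in\operatorname{supp}(a(y,\cdot))$.

**Theorem 2** *Let $X$ be a nonempty set, $Y$ a nonempty convex subset of a vector space, and $a:Y\times X\to\mathbb R$. Then $a_*=a^*$ if and only if for every real $\alpha<a^*$ there are a nonempty bounded finite-dimensional convex set $C\subset Y$ and a function $b:C\times X\to\mathbb R$ such that*

(i) *$b\le a$ on $C\times X$;*

(ii) *$b$ satisfies the assumptions of Theorem 1 on $C\times X$, with $d=\dim C$;*

(iii) *$\bigcap_{y\in C}Z_\alpha(b(y,\cdot))=\emptyset$.*

**Proof** Given $C$ and $b$, Theorem 1 yields
$$a_*\ge\sup_C\inf_Xb=\inf_X\sup_Cb\ge\alpha.$$
Conversely, if $\alpha<a^*=a_*$, choose $y$ with $m(y)\ge\alpha$ and take $C=\{y\}$, $b=a$. □

Necessity is elementary here, as it is in Syga (2016). The content of Theorem 2 is sufficiency when $\dim C\ge1$. As noted in Section 1, the assumptions of Theorem 1 of Bednarczuk and Syga (2014) supply a point $y$ with $m(y)\ge\alpha$, and so does Syga's condition. For real-valued $a$, both sufficiency results are therefore contained in the case $\dim C=0$. Condition (iii) is weaker than (1), since it does not require any two of the level sets to be disjoint.

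In the next theorem convexlikeness is assumed only on $d+1$ fibres of an affine map at a time. We use Theorem 2 of Fan (1953) in the following form. Let $Y'$ be a nonempty compact convex subset of a Hausdorff topological vector space, let each $a(\cdot,x)$ be concave and upper semicontinuous on $Y'$, and let $\{a(y,\cdot):y\in Y'\}$ be convexlike. Then $\inf_X\max_{Y'}a=\max_{Y'}\inf_Xa$.

**Theorem 3** *Let $X$ be a nonempty set and $Y$ a nonempty compact convex subset of a Hausdorff topological vector space. Let $T:Y\to\mathbb R^d$ be continuous and affine, and let $a:Y\times X\to\mathbb R$. Suppose that*

(i) *each $a(y,\cdot)$ is bounded below;*

(ii) *for all $t_0,\dots,t_d\in T(Y)$ the family $\{a(y,\cdot):Ty\in\{t_0,\dots,t_d\}\}$ is convexlike;*

(iii) *each $a(\cdot,x)$ is concave and upper semicontinuous.*

*Then $a_*=a^*$.*

**Proof** The set $T(Y)$ is compact and convex, of dimension at most $d$. For $t\in T(Y)$ put $b(t,x):=\max\{a(y,x):Ty=t\}$. This function is finite, concave in $t$, and bounded below in $x$ for each $t$. Taking maxima over the fibres in (ii), we see that any $d+1$ of the functions $b(t,\cdot)$ form a convexlike family. Theorem 1 for $b$, followed by Fan's theorem on each fibre, gives
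$$a^*=\inf_x\sup_tb(t,x)=\sup_t\inf_xb(t,x)=\sup_t\max_{Ty=t}m(y)=a_*.\qquad\square$$

## 5. Examples

In Examples 1–3, $Y\subset\mathbb R^d$ is any bounded convex set with nonempty interior, and $d\ge1$.

**Example 1** *The number $d+1$ cannot be replaced by $d$, even if $X$ is compact and $a$ is continuous and affine in $y$.* After a translation, $rB\subset Y$ for some $r\in(0,1]$. Put
$$X:=\{(c,u)\in[0,1]\times B:\ c=1\text{ or }|u|=1\},\qquad a(y,(c,u)):=c+\langle u,y\rangle.$$
Given $y_1,\dots,y_d$, there is $(\gamma,w)\ne0$ with $\gamma\ge0$ and $\gamma+\langle w,y_j\rangle=0$ for all $j$. The ray in the direction $(\gamma,w)$ from any point of $[0,1]\times B$ meets $X$, and the values $c+\langle u,y_j\rangle$ are constant along it. Hence any $d$ of the functions $a(y,\cdot)$ form a convexlike family.

However, $m(y)=-|y|$ and $\sup_Ya(\cdot,(c,u))\ge c+r|u|\ge r$. Thus $a_*=0<r\le a^*$.

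**Example 2** *The assumptions of Theorem 1 do not imply that any $d+2$ of the functions $a(y,\cdot)$ are jointly subconvexlike.* Let $X$ be the unit sphere of $\mathbb R^{d+1}$. Let $u:\mathbb R^d\to\mathbb R^{d+1}$ be a polynomial map sending some points $p_0,\dots,p_{d+1}\in Y$ to the vertices of a simplex with $0$ in its interior. For large $c$, the function
$$a(y,x):=\langle u(y),x\rangle-c|y|^2$$
is concave on $Y$ for every $x\in X$.

For any $y_0,\dots,y_d$ there is $w\ne0$ with $\langle u(y_j),w\rangle\le0$ for all $j$. Moving from $(x_1+x_2)/2$ to the sphere in the direction $w$ verifies condition (ii), so Theorem 1 applies. On the other hand, $\min_{x\in X}\max_j\langle u(p_j),x\rangle>0$. Hence Definition 2 fails for the functions $a(p_j,\cdot)$ at $x_2=-x_1$.

**Example 3** Let $g_1,\dots,g_n$ be real concave functions on $Y$. Let $X$ be the set of probability vectors in $\mathbb R^n$ with at most $d+1$ nonzero entries, and put $a(y,x):=\sum_ix_ig_i(y)$.

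Fix $y_0,\dots,y_d$ and consider the convex hull of the vectors $(g_i(y_0),\dots,g_i(y_d))\in\mathbb R^{d+1}$. Any point of this polytope can be moved in the direction $-(1,\dots,1)$ to a boundary point. By Carathéodory's theorem in a supporting hyperplane, that point is a convex combination of at most $d+1$ of the vectors. Thus condition (ii) holds, and Corollary 1 gives
$$\sup_{y\in Y}\min_ig_i(y)=\min_{x\in X}\sup_{y\in Y}\sum_ix_ig_i(y).$$
This recovers a classical result of Bohnenblust, Karlin and Shapley (1950).

**Example 4** *The remaining assumptions of Theorem 1 cannot be omitted.*

(a) Let $Y=[0,1]$, $X=(0,1]$ and $a(y,x)=1-|1-y/x|$. Then $a(0,\cdot)=0$, while $a(y,x)\to-\infty$ as $x\to0$ for each $y>0$. Every finite subfamily is convexlike and (iii) holds, but (i) fails. Here $a_*=0$ and $a^*=1$.

(b) Fix an integer $k\ge2$. Let $X=Y=[0,1]$ and $a(y,x)=\max\{0,1-4k|y-x|\}$. Any $k$ of the nonnegative functions $a(y,\cdot)$ have a common zero, so they form a convexlike family. Again $a_*=0$ and $a^*=1$. Hence concavity cannot be replaced by quasiconcavity, whatever fixed number is used in place of $d+1$.

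(c) For $Y=[0,\infty)$, $X=(0,1]$ and $a(y,x)=xy$, conditions (i)–(iii) hold, but $a_*=0$ and $a^*=\infty$.

**Example 5** *Bounds at finitely many test points do not by themselves give the conclusion.* Fix $k$ and $0<\varepsilon<1/k$. Let $Y$ be the unit disc, $X$ the unit circle, and
$$a(y,x):=\varepsilon\langle y,x\rangle-|\langle y,x^\perp\rangle|,$$
where $x^\perp$ is $x$ rotated by a right angle. Conditions (i) and (iii) hold, $a_*=0$ and $a^*=\varepsilon$. For $y\neq0$, the set $\{x:a(y,x)>0\}$ is an arc of length less than $2\varepsilon$. So for any $y_1,\dots,y_k$ there is $x$ with $\max_ja(y_j,x)\le a_*$. This is why Step 3 needs the convergence of the supporting functions, and not only the inequalities (8).

## 6. Applications

The $\Phi$-conjugate of $f:X\to\mathbb R$ is $f^*(\varphi):=\sup_{x\in X}\{\varphi(x)-f(x)\}$, $\varphi\in\Phi$. Bednarczuk and Syga (2014, Section 6) considered the conjugate of a maximum of two functions. Theorem 1 applies to suprema of families depending concavely on $d$ parameters.

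**Corollary 2** *Let $Y$ be a nonempty bounded convex set of finite dimension $d$. Let $f_y:X\to\mathbb R$, $y\in Y$, be such that $y\mapsto f_y(x)$ is concave for every $x$, and let $\varphi\in\Phi$. Suppose that $f_y^*(\varphi)<\infty$ for $y\in\operatorname{ri}Y$, and that any $d+1$ of the functions $f_y-\varphi$ are jointly subconvexlike. Then*
$$\Big(\sup_{y\in Y}f_y\Big)^*(\varphi)=\inf_{y\in Y}f_y^*(\varphi).$$
*The infimum is attained if $Y$ is compact and each map $y\mapsto f_y(x)$ is upper semicontinuous.*

**Proof** For $a(y,x):=f_y(x)-\varphi(x)$ the two sides are $-a^*$ and $-a_*$, and Theorem 1 applies. Under the additional assumptions $m$ is upper semicontinuous on a compact set, so it attains its supremum. □

The second application is geometric. Let $\sigma_A(w):=\sup_{p\in A}\langle p,w\rangle$ be the support function of $A\subset\mathbb R^d$.

**Corollary 3** *Let $\mathcal C$ be a nonempty family of nonempty compact convex subsets of $\mathbb R^d$ with bounded union $H$. Suppose that for all $A_1,A_2\in\mathcal C$, $w_0,\dots,w_d\in\mathbb R^d$ and $\varepsilon>0$ there is $A_0\in\mathcal C$ with*
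$$\sigma_{A_0}(w_j)\ge\tfrac12\sigma_{A_1}(w_j)+\tfrac12\sigma_{A_2}(w_j)-\varepsilon,\qquad j=0,\dots,d.$$
*Then the closure of $H$ is convex.*

**Proof** Fix $z\in\mathbb R^d$ and apply Theorem 1 with $Y=B$, $X=\mathcal C$ and $a(y,A)=\langle z,y\rangle-\sigma_A(y)$. Here $a^*=\operatorname{dist}(z,H)$ and $a_*=\operatorname{dist}(z,\operatorname{conv}H)$. These distances agree for every $z$, so $H$ and $\operatorname{conv}H$ have the same closure. □

The one-point subsets of the unit sphere show that $d$ directions do not suffice in Corollary 3. Indeed, for any $w_1,\dots,w_d$ there is $e\ne0$ with $\langle e,w_j\rangle\ge0$ for all $j$, and one can move from a midpoint to the sphere in the direction $e$.

## 7. Final remarks

Condition (ii) of Theorem 1 is used only in Step 3, for points chosen in Step 1 outside a null set. It is therefore enough to assume, for each $n\le d+1$, that it holds for almost all $n$-tuples of points of $V$.

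Condition (i) provides the compactness needed in Steps 2 and 3. Example 4(a) shows that it cannot be replaced by $a_*>-\infty$. We do not know whether, for general $d$, it suffices that $m$ be finite on some nonempty relatively open subset of $Y$.
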